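# The Power of Past Operators in Generalized HyperLTL with Stuttering and Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when past operators add expressive power to generalized HyperLTL with stuttering and contexts. Besides past operators, this logic extends HyperLTL by three features: stuttering, contexts, and nested trace quantification. Among the eight resulting fragments, past operators are redundant exactly in those with no feature, with only contexts, or with only nested quantification. In particular, over infinite traces, HyperLTL with contexts is as expressive as trace-prenex first-order logic with addition. Each of the other five fragments contains a sentence that is not equivalent to any past-free sentence of the full logic, even over finite transition systems.

Without stuttering, finite sets of ultimately periodic traces are the only obstacle: over all other models, past operators can be removed in polynomial time. Deciding whether a sentence has a past-free equivalent is $\Sigma^0_2$-complete for sentences without stuttering, and $\Pi^1_1$-complete for the full logic.

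## 1 Introduction

Past operators make temporal specifications easier to write, but they do not make LTL more expressive [9]. With or without them, LTL defines exactly the first-order properties of traces [9, 12]. HyperLTL [5], which specifies relations between the traces of a system, inherits this robustness because it reads all quantified traces in lockstep.

The argument breaks down for asynchronous hyperlogics, where every trace has its own pointer. Generalized HyperLTL with stuttering and contexts (GHyLTL$_{S+C}$) [1] has past operators and three further features.

- *Stuttering* moves each pointer to the next position where some formula from a given set changes its truth value. It was introduced with HyperLTL$_S$ [3].
- *Contexts* move some pointers and leave the others in place. They were introduced with HyperLTL$_C$ [3].
- *Nested quantification* allows trace quantifiers below temporal operators.

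Regaud and Zimmermann [13] proved that satisfiability for this logic is $\Sigma^1_1$-complete and that model-checking is equivalent to truth in second-order arithmetic. None of their lower bounds uses a past operator. Thus, the past is irrelevant for these complexity results. We ask whether it is also irrelevant for expressiveness. Table 1 gives the answer.

*Table 1: Can past operators be removed? A lasso is an ultimately periodic trace.*

| Features | Over all models | Over restricted models (Theorem 2) |
|---|---|---|
| none, or only nesting | yes (follows from [9]) | |
| only contexts | yes (Theorem 1) | |
| contexts and nesting | no (Theorem 3) | yes, outside finite sets of lassos |
| stuttering, with or without the others | no (Theorem 3) | yes, using contexts, on sets without lassos |

The closest earlier result is due to Bozzelli, Peron, and Sánchez [4]. They showed that, on singleton models, HyperLTL$_C$ *with past* captures first-order logic with order and addition. We reuse their idea of representing numbers by pointers. As far as we recall, their work also has a past-free version for finite traces, and we claim no novelty for that case.

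First, we show that HyperLTL$_C$ does not need the past on any set of infinite traces. Past operators can compare two pointers by rewinding them, while future operators can only compare suffixes. On a lasso, suffixes distinguish only finitely many positions. We show that these positions suffice for each fixed tuple of traces.

Then, we present two properties that do need the past. One is bounded termination: there is a position at which all traces satisfy $p$. It is known not to be expressible in HyperLTL [2, 7]. We show that it is not even expressible in past-free GHyLTL$_{S+C}$, although a past-free sentence expresses it on all *infinite* sets of traces. Hence, the embedding of first-order logic with the equal-level predicate into GHyLTL$_{S+C}$ [1] cannot avoid past operators. The other property needs only stuttering, past operators, and two traces.

Finally, we consider the problem of deciding whether a sentence has a past-free equivalent. Such problems are typically at least as hard as unsatisfiability, and this holds for the full logic. Without stuttering, the problem drops to the second level of the arithmetical hierarchy, although satisfiability remains $\Sigma^1_1$-complete.

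## 2 Preliminaries

**Traces and Lassos.** Let AP be a finite nonempty set of propositions. A trace is a word in $(2^{\mathrm{AP}})^\omega$, and a *lasso* is a trace of the form $uv^\omega$. Every finite nonempty set of lassos is the trace set of a finite transition system.

We view a tuple $\bar\sigma$ of traces as one word over a product alphabet. Let $\mathrm{len}(\bar\sigma)\in\mathbb N\cup\{\infty\}$ be the number of its distinct suffixes. Each suffix determines the next one. Hence, the suffixes at positions $i<\mathrm{len}(\bar\sigma)$ are pairwise distinct, and there are no others. The value $\mathrm{len}(\bar\sigma)$ is finite if and only if $\bar\sigma=uv^\omega$ for some $u,v$, and then we can choose $|uv|=\mathrm{len}(\bar\sigma)$. So, len has a finite bound on a set of traces if and only if that set is a finite set of lassos.

**Stuttering.** PLTL is LTL with the past operators $\mathbf Y$ (yesterday) and $\mathbf S$ (since). Let $\Gamma$ be a finite set of PLTL formulas. The *proper $\Gamma$-changepoints* of a trace are $0$ and all $i>0$ such that some formula in $\Gamma$ has different truth values at $i-1$ and $i$. The *$\Gamma$-changepoints* are the proper ones and, if there is a last proper one, all later positions.

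On a given trace, $\mathrm{succ}_\Gamma(i)$ is the least changepoint above $i$. For $i>0$, $\mathrm{pred}_\Gamma(i)$ is the greatest changepoint below $i$. For $\Gamma=\emptyset$, these are $i+1$ and $i-1$.

**Generalized HyperLTL with Stuttering and Contexts.** We use the semantics of [13], with an unlimited supply of trace variables. Formulas are given by

$$\varphi::=p_x\mid\neg\varphi\mid\varphi\vee\varphi\mid\langle C\rangle\varphi\mid \mathbf X_\Gamma\varphi\mid\varphi\,\mathbf U_\Gamma\,\varphi\mid \mathbf Y_\Gamma\varphi\mid\varphi\,\mathbf S_\Gamma\,\varphi\mid\exists x.\varphi\mid\forall x.\varphi,$$

where $C$ is a finite nonempty set of variables. We omit empty subscripts and use $\mathbf F$ (eventually), $\mathbf G$ (always), and $\mathbf O$ (once) as usual.

A formula is evaluated over a nonempty set $\mathcal L$ of traces, a context, and an assignment that maps each bound variable to a trace and a pointer. A bound variable is *active* if it belongs to the context. The $\Gamma$-successor of an assignment applies $\mathrm{succ}_\Gamma$ to all active pointers. The $\Gamma$-predecessor applies $\mathrm{pred}_\Gamma$ to them, and is undefined if one of them is $0$. The semantics is as follows.

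- $p_x$ holds if $p$ holds at the pointer of $x$.
- $\langle C\rangle\varphi$ evaluates $\varphi$ in the context $C$.
- $\mathbf X_\Gamma$ and $\mathbf U_\Gamma$ are next and until along the iterated $\Gamma$-successors.
- $\mathbf Y_\Gamma$ and $\mathbf S_\Gamma$ are yesterday and since along the iterated $\Gamma$-predecessors. The predecessors they use must be defined.
- Quantifiers range over $\mathcal L$ and set the pointer of their variable to $0$.

Sentences are evaluated with the empty assignment and the context of all variables. Two sentences are *equivalent* if they hold in the same nonempty sets of traces. The size of a formula is its length.

**Fragments.** For $F\subseteq\{\mathrm{stut},\mathrm{ctx},\mathrm{nest}\}$, let $\mathrm H[F]$ be the set of sentences that have only empty subscripts if $\mathrm{stut}\notin F$, have no context operator if $\mathrm{ctx}\notin F$, and are prenex if $\mathrm{nest}\notin F$. All eight fragments allow past operators.

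A formula is *past-free* if it contains no $\mathbf Y_\Gamma$ and no $\mathbf S_\Gamma$. Its subscripts may still contain arbitrary PLTL formulas, which makes our negative results stronger. HyperLTL and HyperLTL$_C$ are the past-free parts of $\mathrm H[\emptyset]$ and $\mathrm H[\mathrm{ctx}]$.

**First-Order Logic.** The logic $\mathrm{FO}[+]$ has trace variables ranging over $\mathcal L$ and number variables ranging over $\mathbb N$. Its atoms are $i\le j$, $i+j=h$, and $p(x,t)$. Here, $t$ is a sum of number variables and a constant written in unary, and $p(x,t)$ says that $p$ holds at position $t$ of $x$.

The logic $\mathrm{FO}[+,\mathrm{sync}]$ also has atoms $\mathrm{sync}_\Gamma(x,i,i';y,j,j')$. Such an atom holds if, for some $t\ge0$, we have $i'=\mathrm{succ}^t_\Gamma(i)$ on $x$ and $j'=\mathrm{succ}^t_\Gamma(j)$ on $y$.

A sentence is *trace-prenex* if it consists of trace quantifiers followed by a formula without trace quantifiers. *Bounded* formulas are built like ordinary ones, except that every number quantifier has the form $\exists i<\mathrm{len}(\bar x_i)$ or its dual. Here, $\bar x_i$ is a nonempty tuple of trace variables in scope.

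## 3 Eliminating Past Operators

In this section, we prove our positive results. We translate temporal sentences into first-order logic, bound the number quantifiers, and translate back without using the past. Only the second step depends on the fragment and on the class of models.

**Lemma 1.** *Every GHyLTL$_{S+C}$ sentence can be translated in polynomial time into an equivalent $\mathrm{FO}[+,\mathrm{sync}]$ sentence. Prenex sentences yield trace-prenex sentences, and sentences without stuttering yield $\mathrm{FO}[+]$ sentences.*

*Proof.* For each occurrence of a subformula $\psi$, the syntax determines the bound and the active variables. We construct a formula $\psi^*(\bar\imath)$ with one number variable $i_x$ for the pointer of each bound variable $x$. Atoms, Boolean connectives, and contexts are immediate. A trace quantifier is kept and sets $i_x=0$. In a prenex sentence, we initialize all pointers after the last trace quantifier.

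Consider a temporal operator with subscript $\Gamma$. Position $i$ is a changepoint of $x$ if and only if $\mathrm{sync}_\Gamma(x,0,i;x,0,i)$. So, $\mathrm{succ}_\Gamma$ and $\mathrm{pred}_\Gamma$ are definable, which handles $\mathbf X_\Gamma$ and $\mathbf Y_\Gamma$.

Let $\mathrm{Fut}(\bar\imath,\bar\jmath)$ say that the inactive pointers agree and that $\mathrm{sync}_\Gamma(x,i_x,j_x;y,i_y,j_y)$ holds for all active $x,y$. As every step increases a pointer, this says that $\bar\jmath$ is an iterated successor of $\bar\imath$. Iterated predecessors are defined by $\mathrm{Past}(\bar\imath,\bar\jmath)$: either $\bar\jmath=\bar\imath$, or the predecessor $\bar\imath'$ of $\bar\imath$ is defined, all active $j_x$ are changepoints, and $\mathrm{Fut}(\bar\jmath,\bar\imath')$ holds. Now,

$$\exists\bar\jmath.\ R(\bar\imath,\bar\jmath)\wedge\psi_2^*(\bar\jmath)\wedge\forall\bar h.\ \big(R(\bar\imath,\bar h)\wedge R(\bar h,\bar\jmath)\wedge\bar h\ne\bar\jmath\big)\to\psi_1^*(\bar h)\tag{1}$$

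translates $\psi_1\mathbf U_\Gamma\psi_2$ for $R=\mathrm{Fut}$, and $\psi_1\mathbf S_\Gamma\psi_2$ for $R=\mathrm{Past}$. Each subformula is translated only once. Finally, $\mathrm{sync}_\emptyset(x,i,i';y,j,j')$ is equivalent to $\exists t.\ i+t=i'\wedge j+t=j'$. ∎

For the way back, we store a number $i<\mathrm{len}(\bar x)$ as a suffix of $\bar x$. To read the number, we start a fresh copy of $\bar x$ at position $0$ and advance it until it shows the stored suffix. This takes exactly $i$ steps.

**Lemma 2.** *Every bounded $\mathrm{FO}[+]$ sentence can be translated in polynomial time into an equivalent past-free $\mathrm H[\mathrm{ctx},\mathrm{nest}]$ sentence. Every bounded $\mathrm{FO}[+,\mathrm{sync}]$ sentence can be translated in polynomial time into a past-free GHyLTL$_{S+C}$ sentence that agrees with it on all sets without lassos. In both cases, trace-prenex sentences yield prenex sentences.*

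*Proof.* Rename the variables so that none is quantified twice. For tuples of equal length, define

$$\mathrm{same}(\bar c,\bar d)=\langle\bar c,\bar d\rangle\,\mathbf G\bigwedge_{l}\bigwedge_{p\in\mathrm{AP}}(p_{c_l}\leftrightarrow p_{d_l}),$$

which says that the current suffixes coincide. We write $[\bar c:=\bar x]\,\psi$ for $\exists\bar c.\ \mathrm{same}(\bar c,\bar x)\wedge\psi$, with fresh variables $\bar c$ at each use.

Every temporal operator below has an explicit context. The trace variables of the input occur in these contexts only inside $\mathrm{same}$, so elsewhere their pointers are $0$. Thus, $[\bar c:=\bar x]$ binds $\bar c$ to the traces of $\bar x$, with pointers $0$.

The translation $\mathrm{tr}$ commutes with Boolean connectives and trace quantifiers. For number quantifiers, let

$$\mathrm{tr}(\exists i<\mathrm{len}(\bar x_i).\ \psi)=[\bar c_i:=\bar x_i]\,\langle\bar c_i\rangle\,\mathbf F\,\mathrm{tr}(\psi).$$

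The tuple $\bar c_i$ represents the unique $i<\mathrm{len}(\bar x_i)$ at which its current suffix occurs. Put $\mathrm{hit}_i(\bar d)=\mathrm{same}(\bar d,\bar c_i)$. If $\bar d$ is a copy of $\bar x_i$, then $i$ is the first position where $\mathrm{hit}_i(\bar d)$ holds. Therefore,

$$\mathrm{adv}(D,i)\,\psi=[\bar d:=\bar x_i]\,\langle D,\bar d\rangle\big(\neg\mathrm{hit}_i(\bar d)\ \mathbf U\ (\mathrm{hit}_i(\bar d)\wedge\psi)\big)$$

advances the variables in $D$ by exactly $i$ positions and then evaluates $\psi$. It remains to translate the atoms.

- The atom $p(x,i_1+\dots+i_m+e)$, with constant $e$, becomes
$$[y:=x]\,\mathrm{adv}(y,i_1)\cdots\mathrm{adv}(y,i_m)\,\langle y\rangle\mathbf X^e p_y.$$

- The atom $i\le j$ becomes
$$[\bar d:=\bar x_i]\,[\bar e:=\bar x_j]\,\langle\bar d,\bar e\rangle\big(\neg\mathrm{hit}_j(\bar e)\ \mathbf U\ \mathrm{hit}_i(\bar d)\big).$$

- The atom $i+j=h$ becomes the conjunction of $\mathrm{tr}(i\le h)$ and
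$$[\bar d:=\bar x_j]\,[\bar e:=\bar x_h]\,\mathrm{adv}(\bar e,i)\,\langle\bar d,\bar e\rangle\Big(\big(\neg\mathrm{hit}_j(\bar d)\wedge\neg\mathrm{hit}_h(\bar e)\big)\ \mathbf U\ \big(\mathrm{hit}_j(\bar d)\wedge\mathrm{hit}_h(\bar e)\big)\Big).$$
Given $i\le h$, the first hits occur after $j$ and $h-i$ steps, respectively. The until formula says that they are simultaneous.

- For $\mathrm{sync}_\Gamma(x,i,i';y,j,j')$, create copies $x_1,x_2$ of $x$ and $y_1,y_2$ of $y$. Advance them by $i,i',j,j'$, respectively, and evaluate
$$\langle x_1,y_1\rangle\,\mathbf F_\Gamma\big(\mathrm{same}(x_1,x_2)\wedge\mathrm{same}(y_1,y_2)\big).$$
This is correct if $x$ and $y$ are not lassos, since equal suffixes then imply equal positions.

Correctness follows by induction.

Now, let the input be trace-prenex. Then, all quantifiers after the original prefix stem from bindings $[\bar c:=\bar x]$. Each binding has a unique witness, which depends only on the original trace variables. Also, no operator outside its scope moves $\bar c$. So, we can perform all bindings directly after the original prefix, and $\bar c$ is still at position $0$ when its former scope is entered. This yields a prenex sentence. ∎

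Next, we bound the number quantifiers for a fixed tuple of lassos. We cut the positions into blocks of equal length. From the second block on, the letters depend only on the offset within a block. The block numbers can then be handled by Presburger arithmetic. This is a decomposition in the style of Feferman and Vaught [6]. We state it abstractly, as we need it again in Section 4.

Given a parameter $n\ge1$, write each number as $i=n\,a_i+r_i$ with $0\le r_i<n$. Consider a class of *left* conditions, which refer to $n$ and to remainders, and a class of *right* conditions, which refer to quotients. Each class may have further parameters of its own. We make three assumptions:

- Both classes are closed under Boolean operations and under quantification over remainders and quotients, respectively.
- The conditions $r_i\le r_j$, $r_i+r_j=r_h$, and $r_i+r_j=r_h+n$ are left conditions.
- All Presburger formulas over the quotients are right conditions.

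A condition is *split* if it is a finite disjunction of conjunctions $\alpha\wedge\beta$ with $\alpha$ left and $\beta$ right.

**Lemma 3.** *Order and addition are split. Split conditions are closed under Boolean operations and under quantification over numbers.*

*Proof.* We have $i\le j$ if and only if $a_i<a_j$, or $a_i=a_j$ and $r_i\le r_j$. Furthermore, $i+j=h$ if and only if

$$(r_i+r_j=r_h\wedge a_i+a_j=a_h)\ \vee\ (r_i+r_j=r_h+n\wedge a_i+a_j+1=a_h).$$

Boolean closure follows by passing to disjunctive normal form. Finally, $\exists i$ distributes over disjunctions, and $\exists i.(\alpha\wedge\beta)$ is equivalent to $(\exists r_i<n.\ \alpha)\wedge(\exists a_i.\ \beta)$. ∎

**Lemma 4.** *Let $\bar x$ be nonempty, and let $\psi(\bar x)$ be an $\mathrm{FO}[+]$ formula without trace quantifiers and without free number variables. One can compute a bounded $\mathrm{FO}[+]$ formula without trace quantifiers that agrees with $\psi$ on all tuples of traces.*

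*Proof.* All quantifiers that we construct are bounded by $\mathrm{len}(\bar x)$. Let

$$\mathrm{per}(m)=\forall i<\mathrm{len}(\bar x).\ \bigwedge_{x\in\bar x}\bigwedge_{p\in\mathrm{AP}}\big(p(x,i+m+1)\leftrightarrow p(x,i+m+m+2)\big).$$

The body depends on $i$ only through the suffix at $i$, so the bound is no restriction. Hence, $\mathrm{per}(m)$ says that $\bar x=uv^\omega$ for some $u,v$ of length $m+1$.

Such an $m<\mathrm{len}(\bar x)$ exists if and only if $\mathrm{len}(\bar x)$ is finite. Indeed, if $\bar x=u_0v_0^\omega$ with $|u_0v_0|=\mathrm{len}(\bar x)$, let $m+1$ be the multiple of $|v_0|$ with $|u_0|<m+1\le|u_0v_0|$.

Assume that $m<\mathrm{len}(\bar x)$ satisfies $\mathrm{per}(m)$, and let $n=m+1$. As left conditions, take the bounded formulas without trace quantifiers over $\bar x$, $m$, and the remainders. All remainders are at most $m$, so they lie within the bound. The condition $r_i+r_j=r_h+n$ is expressed by

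$$\exists c,c'\le m.\ \ r_i+c=m\ \wedge\ r_h+c=c'\ \wedge\ r_j=c'+1,$$

where the successor relation is defined from the order. As right conditions, take the Presburger formulas.

We may assume that $t$ is a variable in every atom $p(x,t)$ of $\psi$. Such an atom $p(x,i)$ is split, as it is equivalent to

$$\big(p(x,r_i)\wedge a_i=0\big)\ \vee\ \big(p(x,r_i+m+1)\wedge a_i>0\big).$$

The proof of Lemma 3 is effective for these classes. It turns $\psi$ into a disjunction $\bigvee_l\alpha_l(m)\wedge\beta_l$, where the $\beta_l$ are Presburger sentences. We decide them and let $\alpha(m)$ be the disjunction of those $\alpha_l(m)$ for which $\beta_l$ is true.

Finally, let $\psi'$ be $\psi$ with all quantifiers bounded by $\mathrm{len}(\bar x)$. It agrees with $\psi$ if $\mathrm{len}(\bar x)=\infty$. The required formula is

$$\big(\exists m<\mathrm{len}(\bar x).\ \mathrm{per}(m)\wedge\alpha(m)\big)\ \vee\ \big(\psi'\wedge\neg\exists m<\mathrm{len}(\bar x).\ \mathrm{per}(m)\big).\qquad∎$$

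These lemmata yield the first main result of this section.

**Theorem 1.** *HyperLTL$_C$, HyperLTL$_C$ with past operators, and trace-prenex $\mathrm{FO}[+]$ are equally expressive. All translations are effective.*

*Proof.* HyperLTL$_C$ is contained in $\mathrm H[\mathrm{ctx}]$, which translates into trace-prenex $\mathrm{FO}[+]$ by Lemma 1. Now, take a trace-prenex sentence, adding a dummy trace quantifier if it has none. Apply Lemma 4 to the part after the trace quantifiers, and then apply Lemma 2. ∎

In particular, the characterization of [4] holds without past operators.

**Corollary 1.** *On singleton sets of infinite traces, HyperLTL$_C$ defines exactly the trace properties definable in first-order logic with order and addition.*

With nested quantification, no fixed tuple of traces is available. But we can now choose a sufficiently long trace separately for each number, provided the model contains one.

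**Theorem 2.**

1. *Every $\mathrm H[\mathrm{ctx},\mathrm{nest}]$ sentence can be translated in polynomial time into a past-free $\mathrm H[\mathrm{ctx},\mathrm{nest}]$ sentence that agrees with it on every set of traces that is not a finite set of lassos.*
2. *Every GHyLTL$_{S+C}$ sentence can be translated in polynomial time into a past-free GHyLTL$_{S+C}$ sentence that agrees with it on every nonempty set without lassos. This translation preserves prenex form.*

*Proof.* Apply Lemma 1. In the first case, len has no finite bound on the model. So, we may replace each $\exists i$ by $\exists z.\ \exists i<\mathrm{len}(z)$ with a fresh $z$, and dually for $\forall i$. In the second case, len is infinite for every trace. So, we prepend one quantifier $\exists z$ and bound all number quantifiers by $\mathrm{len}(z)$. In both cases, Lemma 2 completes the proof. ∎

## 4 Properties That Require Past Operators

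In this section, we show that neither part of Theorem 2 extends to all models. We first make precise that a past-free formula cannot count how often a pointer has traversed the loop of a lasso.

We use three standard facts about first-order logic with order on words (see, e.g., [16]). PLTL translates into this logic. Equivalence up to quantifier rank $k$ is preserved by finite and infinite concatenation. The words $v^m$ and $v^{m'}$ are equivalent up to rank $k$ if $m,m'\ge2^k$. These facts imply the following.

**Remark 1.** For every finite set $\Theta$ of PLTL formulas, one can compute a *threshold* $K\ge1$ with the following property. Cut a trace just before the pointer. In both parts, replace any number of disjoint factors $v^m$ with $m\ge K$ by factors $v^{m'}$ with $m'\ge K$. Then, the truth values of the formulas in $\Theta$ at the start of the second part do not change.

Let $\varphi$ be past-free and let $K$ be a threshold for all formulas in its subscripts. For a lasso $\sigma=uv^\omega$ with $|uv|=\mathrm{len}(\sigma)$, put $T_\sigma=|u|+K|v|+1$. Two positions of $\sigma$ are *similar* if they are equal, or if both are at least $T_\sigma$ and they are congruent modulo $|v|$. On other traces, similarity is equality. Two assignments are similar if they bind the same variables to the same traces, with similar pointers.

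**Lemma 5.** *For every set of traces and every context, similar assignments satisfy the same subformulas of $\varphi$.*

*Proof.* Let $\Gamma$ be a subscript of $\varphi$, and let $\sigma=uv^\omega$ be as above. By Remark 1, the truth values of the formulas in $\Gamma$ have period $|v|$ from position $T_\sigma-1$ on. So, the proper changepoints have period $|v|$ from $T_\sigma$ on. If there is one in this range, there are infinitely many, and all changepoints are proper. Otherwise, every position from $T_\sigma$ on is a changepoint. In both cases, $\mathrm{succ}_\Gamma$ preserves similarity. Similar positions carry the same letter, so the claim follows by induction. ∎

We begin with contexts and nested quantification. The formula $\mathrm{init}_x=\langle x\rangle\neg\mathbf Y(p_x\vee\neg p_x)$ says that the pointer of $x$ is $0$. Hence, $\langle x,y\rangle\mathbf O(\mathrm{init}_x\wedge\mathrm{init}_y)$ says that two pointers are equal, and

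$$\Psi=\exists y.\ \mathbf F\,\forall x.\ \langle x\rangle\mathbf F\big(p_x\wedge\langle x,y\rangle\mathbf O(\mathrm{init}_x\wedge\mathrm{init}_y)\big)$$

says that there is a position at which all traces satisfy $p$.

On a finite set of lassos, the first such position can be very large, since it may depend on all periods at once. A past-free sentence can only distinguish polynomially many assignments.

**Lemma 6.** *For every past-free sentence $\varphi$ there is a constant $c$ with the following property. Let $N\ge2$, and let $U$ be a set of at most $N$ lassos $\sigma$, each with $\mathrm{len}(\sigma)\le N$. Then, one can compute an unbounded fan-in circuit of depth at most $c$ and size at most $N^c$ that has one input for each trace in $U$ and decides $\mathcal L\models\varphi$ for nonempty $\mathcal L\subseteq U$.*

*Proof.* Each trace in $U$ has at most $(K+2)N$ similarity classes of positions. If $\varphi$ has $k$ variables, there are at most $M=((K+2)N^2+1)^k$ classes of assignments into $U$. The successor operations induce maps on these classes. They are computable, since PLTL can be evaluated on lassos.

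We use one gate for each occurrence of a subformula and each class of assignments to the variables bound there. This is sound by Lemma 5. Atoms are constants, and Boolean connectives, contexts, and next operators are immediate. The gate for $\exists x.\psi$ is a disjunction over $\sigma\in U$. Each disjunct is the conjunction of the input for $\sigma$ and the corresponding gate for $\psi$. Universal quantifiers are dual.

For an until formula, every reachable class is reached in fewer than $M$ steps. So, the earliest witness is reached in fewer than $M$ steps too. Its gate is therefore a disjunction of at most $M$ conjunctions of at most $M$ gates each. The depth depends only on $\varphi$, and the size is polynomial in $M$. ∎

In contrast, $\Psi$ can compute parity. We encode bits as residues modulo primes, following Stockmeyer and Meyer [15]. We use the following lower bound [8, 11]: for every $d$ there is an $\eta>0$ such that, for all sufficiently large $m$, circuits of depth $d$ for the parity of $m$ bits have size at least $2^{m^\eta}$. The extra trace $z$ in the next lemma is needed in Section 5.

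**Lemma 7.** *Let $\varphi$ be a past-free sentence and let $\ell$ be sufficiently large. Let $z$ be a lasso with $\mathrm{len}(z)\le\ell$ on which $p$ always holds. Then, $\varphi$ and $\Psi$ disagree on some set $\mathcal L\ni z$ with $\mathrm{len}(\sigma)\le\ell$ for all $\sigma\in\mathcal L$.*

*Proof.* Let $m=\lfloor\ell^{1/4}\rfloor$. For large $\ell$, there are distinct primes $\pi_0,\dots,\pi_m\le m^2$. We define traces on which no proposition other than $p$ holds.

- On $\sigma_0$, $p$ holds at $i$ if and only if $\pi_0\pi_m$ divides $i$.
- On $\sigma_{j,e}$, for $1\le j\le m$ and $e\in\{0,1\}$, $p$ holds at $i$ if and only if $i\bmod\pi_{j-1}$ and $i\bmod\pi_j$ lie in $\{0,1\}$ and their exclusive or is $e$.

Each of them is periodic with a period of at most $m^4\le\ell$. For $\bar e\in\{0,1\}^m$, let

$$\mathcal L_{\bar e}=\{z,\sigma_0,\sigma_{1,e_1},\dots,\sigma_{m,e_m}\}.$$

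By the Chinese remainder theorem, $\mathcal L_{\bar e}\models\Psi$ if and only if there are bits $f_0,\dots,f_m$ with $f_0=f_m=0$ and $f_{j-1}\oplus f_j=e_j$ for all $j$. This holds if and only if $e_1+\dots+e_m$ is even.

Apply Lemma 6 with $N=\ell$ to the union of all $\mathcal L_{\bar e}$, which has at most $2m+2\le\ell$ elements. Membership of a trace in $\mathcal L_{\bar e}$ is a constant or a disjunction of literals over $\bar e$. So, if $\varphi$ agreed with $\Psi$ on all $\mathcal L_{\bar e}$, we would obtain a parity circuit of constant depth. As $\ell<(m+1)^4$, its size would be bounded by a polynomial in $m$ that depends only on $\varphi$. This is impossible for large $\ell$. ∎

Next, we consider stuttering. Here, a trace that is constant after its first position serves as a counter, which only past operators can read. The construction is related to the multiplication gadgets of [13]. As there, one pointer jumps from block to block while another, which sees no changes, advances by one.

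Let $s,b\in\mathrm{AP}$, and let $W$ be any trace in which $s$ and $b$ do not occur. Let $A_h=W(h)\cup\{b\}$ for even $h$, and $A_h=W(h)$ for odd $h$. For $n\ge2$ and $q\ge1$, define

$$\kappa=\{s\}\emptyset^\omega,\qquad\tau_{n,q}=\{s\}\,\emptyset^{nq-1}A_0^nA_1^nA_2^n\cdots,\qquad\mathcal L^W_{n,q}=\{\kappa,\tau_{n,q}\}.$$

For this section, $W=\emptyset^\omega$ suffices. The general case is needed in Section 5. Let $\mathrm{first}(\psi)=(\neg b_y)\,\mathbf U\,(b_y\wedge\psi)$, and consider the $\mathrm H[\mathrm{stut}]$ sentence

$$\Phi=\exists x.\exists y.\ (\mathbf G\neg b_x)\wedge\mathrm{first}\Big(\mathbf Y_{\{b\}}\,\mathrm{first}\big(\mathbf F_{\{b\}}\mathbf O(s_x\wedge s_y)\big)\Big).$$

**Lemma 8.** *We have $\mathcal L^W_{n,q}\models\Phi$ if and only if $n-1$ divides $q-1$.*

*Proof.* The only possible witnesses are $x=\kappa$ and $y=\tau_{n,q}$. Every position of $\kappa$ is a $\{b\}$-changepoint, while those of $\tau_{n,q}$ are $0,nq,nq+n,nq+2n,\dots$ Thus, the pointers of $(x,y)$ evolve as

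$$(0,0)\to(nq,nq)\to(nq-1,0)\to(2nq-1,nq)\to(2nq-1+j,\ nq+nj),$$

where $j\ge0$ is chosen by $\mathbf F_{\{b\}}$. The formula $\mathbf O(s_x\wedge s_y)$ holds if and only if the last two pointers are equal, i.e., if $nq-1=(n-1)j$. As $nq-1=(n-1)q+(q-1)$, the claim follows. ∎

**Lemma 9.** *For every $W$ and every past-free sentence $\varphi$, there are $n,q$ such that $\varphi$ and $\Phi$ disagree on $\mathcal L^W_{n,q}$.*

*Proof.* Let $K$ be a threshold for the subscripts of $\varphi$. We only consider $n\ge2K+5$, and write $\tau$ for $\tau_{n,q}$. We use Lemma 3. The left conditions are *all* conditions on $n$ and the remainders, and the right conditions are *all* conditions on $q$ and the quotients.

We will show that $\mathcal L^W_{n,q}\models\varphi$ is a split condition on $(n,q)$. This suffices: as only finitely many left conditions occur, there are $n<n'$ such that $\varphi$ has the same truth value on $\mathcal L^W_{n,q}$ and $\mathcal L^W_{n',q}$ for all $q$. By Lemma 8, $\Phi$ distinguishes these sets for $q=n$.

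*Changepoints on $\tau$.* Fix a subscript $\Gamma$ of $\varphi$. Let $g_0=0$, and let $g_h=q+h-1$ for $h\ge1$. We claim that there is a set $P\subseteq\mathbb N\times\{-K-1,\dots,K+1\}$, independent of $n$ and $q$, such that the proper $\Gamma$-changepoints of $\tau$ are exactly the positions $ng_h+\delta$ with $(h,\delta)\in P$.

After its first letter, $\tau$ consists of the runs $\emptyset^{nq-1},A_0^n,A_1^n,\dots$, each of length at least $2K+4$. Suppose $i$ has distance more than $K+1$ from every $ng_h$. Then, cutting before $i-1$ or before $i$ leaves at least $K$ letters of the same run on both sides. By Remark 1, $i$ is not a proper changepoint.

Now, let $|\delta|\le K+2$, with $\delta\ge0$ if $h=0$, and cut before $ng_h+\delta$. Changing $n$ and $q$ only alters runs, or parts of runs, of length at least $K$. So, the truth values of the formulas in $\Gamma$ at $ng_h+\delta$ do not depend on $n$ and $q$. This proves the claim.

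For fixed $\delta\ge0$, the equation $i=ng_h+\delta$ means $r_i=\delta$ and $a_i=g_h$. For fixed $\delta<0$, it means $r_i=n+\delta$ and $a_i+1=g_h$. Taking the disjunction over the finitely many $\delta$ shows that being a proper changepoint is split. Changepoints and the graph of $\mathrm{succ}_\Gamma$ are first-order definable from this predicate and the order. So, they are split as well.

*Simultaneous steps on $\tau$.* We show that $\mathrm{sync}_\Gamma(\tau,i,i';\tau,j,j')$ is split.

First, let $P$ be finite and $D=|P|$. After $D$ steps, every pointer has reached or passed the last proper changepoint. From then on, it advances by one per step. So, the relation is defined by

$$\bigvee_{t<D}\big(i'=\mathrm{succ}^t_\Gamma(i)\wedge j'=\mathrm{succ}^t_\Gamma(j)\big)\ \vee\ \exists t.\big(i'=\mathrm{succ}^D_\Gamma(i)+t\wedge j'=\mathrm{succ}^D_\Gamma(j)+t\big),$$

which is split by Lemma 3.

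Second, let $P$ be infinite. Then, all changepoints are proper. Since $n>2K+2$, their order is the lexicographic order of $P$. Let $\mathrm{ind}(i)$ be the index of a changepoint $i$ in this order. Fixing its offset $\delta$ is a left condition, and then $\mathrm{ind}(i)$ depends only on $q$ and $a_i$. Hence, the condition

$$i,i',j,j'\text{ are changepoints and }\ \mathrm{ind}(i')-\mathrm{ind}(i)=\mathrm{ind}(j')-\mathrm{ind}(j)\ge0$$

is split. The sync relation holds if and only if $(i',j')=(i,j)$, or this condition holds for $\mathrm{succ}_\Gamma(i),i',\mathrm{succ}_\Gamma(j),j'$. So, it is split in this case too.

*Induction over $\varphi$.* By Lemma 5, pointers on $\kappa$ may be truncated at $T=T_\kappa=K+2$. A *profile* specifies which variables are bound to $\kappa$, together with their truncated pointers. We show that, for each occurrence of a subformula and each profile, satisfaction is a split condition on $n$, $q$, and the pointers on $\tau$.

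Atoms on $\kappa$ are determined by the profile. On $\tau$, the proposition $s$ holds at $i$ if and only if $a_i=r_i=0$, and all other propositions depend only on $q$ and $a_i$. Boolean connectives and contexts are immediate. A trace quantifier is a disjunction or conjunction of two cases, with the new pointer set to $0$. A next operator updates the profile and applies the split relation $\mathrm{succ}_\Gamma$ to the active pointers on $\tau$.

For an until formula, apply the equivalence

$$\psi_1\mathbf U_\Gamma\psi_2\ \equiv\ \psi_2\vee\big(\psi_1\wedge\mathbf X_\Gamma(\psi_1\mathbf U_\Gamma\psi_2)\big)$$

$T$ times. The remaining until formula is evaluated with all active pointers on $\kappa$ truncated to $T$, so its steps no longer change the profile. It is therefore defined by (1), with $R=\mathrm{Fut}$ restricted to the pointers on $\tau$. All ingredients of (1) are split, and Lemma 3 completes the induction. ∎

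We can now classify all eight fragments.

**Theorem 3.** *Let $F\subseteq\{\mathrm{stut},\mathrm{ctx},\mathrm{nest}\}$.*

1. *If $F$ is $\emptyset$, $\{\mathrm{ctx}\}$, or $\{\mathrm{nest}\}$, then every $\mathrm H[F]$ sentence is equivalent to a past-free $\mathrm H[F]$ sentence.*
2. *Otherwise, some $\mathrm H[F]$ sentence is not equivalent to any past-free GHyLTL$_{S+C}$ sentence, even over finite transition systems with finitely many traces. If $\mathrm{stut}\in F$, systems with two traces suffice.*

*Proof.* (1) The case $\{\mathrm{ctx}\}$ is Theorem 1. For the other two, we use that every PLTL formula agrees at position $0$ with an LTL formula [9].

Process the subformulas $\exists x.\psi$ and $\forall x.\psi$ from the inside out. Regard the atoms and the maximal quantified subformulas of $\psi$ as propositions. All pointers move in lockstep, and that of $x$ starts at $0$ and is minimal among them. So, a predecessor is defined exactly when the pointer of $x$ is positive. Thus, $\psi$ is evaluated as a PLTL formula at position $0$ of a word, and we can replace it by an LTL formula. This preserves prenex form. Outside all quantifiers, no variable is active, so $\mathbf Y\psi$ and $\psi'\,\mathbf S\,\psi$ can be replaced by $\psi$.

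(2) If $\mathrm{stut}\in F$, use $\Phi$ and Lemma 9 with $W=\emptyset^\omega$. Otherwise, $F=\{\mathrm{ctx},\mathrm{nest}\}$. Then, use $\Psi$ and Lemma 7 with $z=\{p\}^\omega$. ∎

## 5 The Complexity of Past-Free Definability

In this section, we study the *past-free definability problem*: given AP and a sentence over AP, is it equivalent to some past-free GHyLTL$_{S+C}$ sentence? Both lower bounds combine an undefinable property with an undecidable condition, in the manner of Greibach [10].

Without stuttering, Theorem 2 lets us restrict attention to finite sets of lassos. These can be enumerated, which keeps the problem arithmetical.

**Lemma 10.** *Past-free definability is $\Sigma^0_2$-complete for $\mathrm H[\mathrm{ctx},\mathrm{nest}]$ sentences.*

*Proof.* We begin with the upper bound. The bounded sentence

$$\exists z.\ \exists i<\mathrm{len}(z).\ \forall x.\ \forall j<\mathrm{len}(x).\ j\le i$$

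holds exactly in the finite sets of lassos. By Lemma 2, it has a past-free equivalent $\mathrm{fin}$.

Let $\varphi$ be the input and let $\varphi'$ be its translation from Theorem 2(1). If a past-free $\psi$ agrees with $\varphi$ on all finite sets of lassos, then $(\mathrm{fin}\wedge\psi)\vee(\neg\mathrm{fin}\wedge\varphi')$ is equivalent to $\varphi$. Hence, $\varphi$ has a past-free equivalent if and only if *there is* a past-free $\psi$ that agrees with $\varphi$ on *every* finite set $\mathcal L$ of lassos.

Agreement on a given $\mathcal L$ is decidable. For $\psi$, use Lemma 6. For $\varphi$, apply Lemma 1 and expand the trace quantifiers over $\mathcal L$. This yields a Presburger sentence, because ultimately periodic sets are Presburger-definable. So, the problem is in $\Sigma^0_2$.

For the lower bound, we use that it is $\Sigma^0_2$-complete to decide whether a deterministic Turing machine $\mathcal M$ halts on only finitely many inputs [14]. We assume a single one-way infinite tape. Encode a halting computation by the lasso

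$$\#c_0\#c_1\#\cdots\#c_t\#\bot^\omega,$$

where the state is recorded in the cell under the head. All configurations $c_j$ have the same width, namely the least one that covers the input and all visited cells. We represent each symbol by a set of propositions containing $p$. Let $Z$ be the set of these lassos. It has exactly one element for each input on which $\mathcal M$ halts.

The set $Z$ is defined by an $\mathrm{FO}[+]$ formula $\mathrm{run}(z)$, computable from $\mathcal M$. Using addition, it says that the separators are equally spaced and that each cell of $c_{j+1}$ follows from the three nearest cells of $c_j$. Using the order, it says that $z$ has the displayed shape, that $c_0$ is initial, and that $c_t$ is the first halting configuration. Finally, it enforces minimal width: the last cell holds an input letter in $c_0$, or the head in some $c_j$.

By Lemmata 4 and 2, we can compute an $\mathrm H[\mathrm{ctx},\mathrm{nest}]$ sentence $\chi$ equivalent to

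$$\exists z.\ \mathrm{run}(z)\wedge\forall x.\ \forall i<\mathrm{len}(x).\ \exists j<\mathrm{len}(z).\ i\le j.$$

It says that the model contains some $z\in Z$ with $\mathrm{len}(x)\le\mathrm{len}(z)$ for all its traces $x$. We map $\mathcal M$ to $\chi\wedge\Psi$.

If $Z$ is finite, then $\chi\wedge\Psi$ has finitely many models, each a finite set of lassos. Each lasso $uv^\omega$ is definable in LTL, by listing $uv$ and requiring $\mathbf X^{|u|}\mathbf G\bigwedge_{p'\in\mathrm{AP}}(p'\leftrightarrow\mathbf X^{|v|}p')$. So, a past-free sentence can list all models.

If $Z$ is infinite, then len is unbounded on $Z$. Given a past-free $\varphi$, choose $z\in Z$ such that $\ell=\mathrm{len}(z)$ is large enough for Lemma 7. The set $\mathcal L$ from that lemma satisfies $\chi$. Hence, $\varphi$ and $\chi\wedge\Psi$ disagree on $\mathcal L$. ∎

With stuttering, the restriction to finite sets of lassos is no longer available. Lemma 9 holds for every trace $W$, so $W$ can witness an arbitrary $\Sigma^1_1$ condition.

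**Lemma 11.** *Past-free definability is $\Pi^1_1$-complete for GHyLTL$_{S+C}$ sentences.*

*Proof.* Satisfiability of GHyLTL$_{S+C}$ is in $\Sigma^1_1$ [13], so equivalence of two sentences is in $\Pi^1_1$. This class is closed under existential quantification over numbers [14]. Quantifying over codes of past-free sentences yields the upper bound.

For the lower bound, we use that it is $\Sigma^1_1$-hard to decide whether a HyperLTL$_C$ sentence has a singleton model [4]. Let $\xi$ be a HyperLTL$_C$ sentence that does not mention $s$ or $b$, with variables $z_1,\dots,z_k$. Let $\xi_b$ be its quantifier-free part with every subscript replaced by $\{b\}$, and define

$$\zeta=\exists z_1\cdots\exists z_k.\ \Big(\bigwedge_l\mathrm{same}(z_l,z_1)\Big)\wedge\mathbf X_{\{b\}}\,\xi_b.$$

For a trace $\sigma$ with $\{b\}$-changepoints $0=i_0<i_1<\cdots$, let $\hat\sigma$ be $\sigma(i_1)\sigma(i_2)\cdots$ with $s$ and $b$ erased. The steps of $\xi_b$ on $\sigma$ are the ordinary steps on $\hat\sigma$. Hence, $\mathcal L\models\zeta$ if and only if $\{\hat\sigma\}\models\xi$ for some $\sigma\in\mathcal L$.

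We map $\xi$ to $\zeta\wedge\Phi$. If $\xi$ has no singleton model, this sentence is unsatisfiable and so has a past-free equivalent. Otherwise, let $\{W\}\models\xi$, where $s$ and $b$ do not occur in $W$. Since $\hat\tau_{n,q}=W$, the sentence $\zeta\wedge\Phi$ agrees with $\Phi$ on every $\mathcal L^W_{n,q}$. By Lemma 9, it has no past-free equivalent. ∎

The two lemmata give the main result of this section.

**Theorem 4.** *Past-free definability is $\Sigma^0_2$-complete for GHyLTL$_{S+C}$ sentences without stuttering, and $\Pi^1_1$-complete for arbitrary GHyLTL$_{S+C}$ sentences.*

## 6 Conclusion

We have determined, for each combination of stuttering, contexts, and nested quantification, whether past operators add expressive power. They are redundant with only contexts and with only nested quantification. They are not redundant with both, nor in any fragment with stuttering. When contexts are available, every failure is caused by ultimately periodic traces.

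Three questions remain open. First, our proof of Theorem 1 gives no elementary bound on the size of the translation, because each negation in Lemma 3 may cost an exponential. Second, we have not determined the complexity of past-free definability for sentences with stuttering but without contexts. Third, we have not studied the removal of past operators from the subscripts $\Gamma$.
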